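\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\uh}{{\upharpoonright}}

\begin{document}

\title[Complexity and quantum Martin-L\"of randomness]{Prefix-free complexity and quantum Martin-L\"of randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhojraj proved that an infinite sequence of qubits (a state) is weak Solovay random exactly when the complexity $QK$ of its initial segments satisfies a Chaitin type condition. He asked whether the Levin--Schnorr condition suffices, whether weak Solovay randomness equals quantum Martin-L\"of randomness (q-MLR), and whether q-MLR can be characterized by complexity. We answer these three questions.

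The first two answers are negative, both for diagonal states and for pure states. The three notions coincide on the states computable from an oracle if and only if that oracle does not compute the halting problem. Moreover, there are two states, one q-MLR and one not, whose initial segments have the same $QK$ up to a single additive constant, at all lengths and all values of the overlap parameter.

The third answer is positive. If the best single program in the definition of $QK$ is replaced by a weighted sum over all programs, including those for fewer qubits, then the Levin--Schnorr condition characterizes q-MLR for every state. The same holds for a quantum version of Levin's a priori complexity.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Overview}

An infinite bitstring $X$ passes all Martin-L\"of tests exactly when its initial segments are incompressible. In terms of the prefix-free complexity $K$, incompressibility can be expressed in three equivalent ways: $K(X\uh n)-n$ is bounded below (Levin--Schnorr); it tends to infinity (Chaitin); or $\sum_n2^{n-K(X\uh n)}$ is finite (the ample excess lemma \cite{Gacs80,MY}). See \cite{DH} for these results.

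Nies and Scholz \cite{NSch} extended Martin-L\"of tests to \emph{states} $\rho=(\rho_n)_n$, which describe infinite sequences of qubits. They obtained quantum Martin-L\"of randomness (q-MLR) and began the search for its characterization by initial segment complexity. They also introduced strong Solovay tests, and a state passing all of these is called weak Solovay random. Bhojraj \cite{B1} then defined a prefix-free complexity $QK^\epsilon$ for density matrices. It gives three candidates for a characterization of q-MLR, so there are four conditions to compare. Here and below $\epsilon$ ranges over $(0,1)$.
\begin{itemize}
\item[(ML)] $\rho$ is q-MLR.
\item[(AE)] For every $\epsilon$, $\sum_n2^{n-QK^\epsilon(\rho_n)}<\infty$.
\item[(Ch)] For every $\epsilon$, $\lim_n\big(QK^\epsilon(\rho_n)-n\big)=\infty$.
\item[(LS)] For every $\epsilon$, $\inf_n\big(QK^\epsilon(\rho_n)-n\big)>-\infty$.
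\end{itemize}

The main theorem of \cite{B1} (Theorem 4.1 there) says that (Ch) is equivalent to weak Solovay randomness. Theorem 4.3 of \cite{B1} adds that (ML), (Ch) and (LS) agree on two special classes: tensor products of vectors chosen from a computable sequence of bases, and states which are not high (see Remark \ref{rem:high}). For the second class, the equivalence of q-MLR and weak Solovay randomness is credited there to Barmpalias and Nies. Three problems about general states are posed at the end of \cite{B1}.
\begin{enumerate}
\item Does (LS) characterize weak Solovay randomness?
\item Is weak Solovay randomness the same as q-MLR?
\item Is there a complexity based characterization of q-MLR?
\end{enumerate}

Nies and Stephan \cite{NSt} studied measures on Cantor space, that is, diagonal states. They showed that both directions of the Levin--Schnorr theorem fail for a different complexity, the average of $K$ over strings of length $n$. They also conjectured \cite[Section 4]{NSt} that Solovay tests and strong Solovay tests are not equivalent for measures. We settle the three problems and prove this conjecture. We know of no earlier solution to any of them.

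The paper is arranged as follows.

Section \ref{sec:def} recalls $QK$ and defines two relatives of it. The first, $QK_\Sigma$, uses the same machine as $QK$, but adds up the contributions of all programs for at most $n$ qubits. The second, $QM$, is a quantum version of a priori complexity.

Section \ref{sec:rand} recalls the randomness notions and proves the lemma with which we build quantum Martin-L\"of tests.

Section \ref{sec:main} contains the main results. Theorem \ref{thm:char} solves problem (3): for every state $\rho$,
\[
\rho\text{ is q-MLR}\iff\forall\epsilon\,\exists c\,\forall n\ \ QK_\Sigma^\epsilon(\rho_n)\ge n-c,
\]
and the same is true with $QM$ in place of $QK_\Sigma$.

For $QK$ itself we show that
\[
\text{(ML)}\Longrightarrow\text{(AE)}\Longrightarrow\text{(Ch)}\Longrightarrow\text{(LS)}
\]
(Theorem \ref{thm:ae}), and that all the implications reverse for states computable from an oracle $Z\not\ge_T\emptyset'$ (Theorem \ref{thm:degree}). This extends the result of \cite{B1} on states which are not high, and the condition on $Z$ is optimal. Indeed, each of the three implications is strict on $\emptyset'$-computable diagonal states, and the last two are also strict on $\emptyset'$-computable pure states (Theorems \ref{thm:sep} and \ref{thm:twin}). So problems (1) and (2) have negative answers.

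Theorem \ref{thm:twin} also explains why $QK$ has to be modified. It gives a q-MLR state $\rho^0$ and a state $\rho^1$ which is not q-MLR, with
\[
\sup_{\epsilon,n}\big|QK^\epsilon(\rho^0_n)-QK^\epsilon(\rho^1_n)\big|<\infty .
\]
Thus q-MLR is not equivalent to any property of the function $(\epsilon,n)\mapsto QK^\epsilon(\rho_n)$ which is unaffected by bounded changes. Finally, Theorem \ref{thm:threshold} determines the functions $f$ for which the bounds $QK^\epsilon(\rho_n)\ge f(n)-O_\epsilon(1)$ guarantee q-MLR.

\section{The Definitions and Properties of \texorpdfstring{$QK$, $QK_\Sigma$ and $QM$}{the complexities}}
\label{sec:def}

Let $\U$ be the universal prefix-free machine defining $K$. Logarithms are to base $2$. The constants hidden in $\le^+$, $\ge^+$ and $=^+$ may depend on a test or construction which has been fixed, but never on $\epsilon$ or $n$.

Let $H_n=(\mathbb C^2)^{\otimes n}$, with qubits at positions $0,\dots,n-1$. When operators on different $H_n$ are added, multiplied or compared, we first tensor them with the identity on the missing qubits. This does not change the normalized trace $\tau(A)=2^{-n}\Tr(A)$ of an operator $A$ on $H_n$. We write $A\le B$ if $B-A$ is positive semidefinite, $p^\perp$ for $I-p$, and $PT$ for the partial trace over the last qubit.

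A \emph{special projection} is an orthogonal projection on some $H_n$ with algebraic entries. Computations with algebraic numbers are exact. In particular, for Hermitian matrices with algebraic entries the relation $\le$ is decidable, and spectral projections are special and can be computed.

Call $\sigma$ a \emph{program} if $\U(\sigma)$ codes a nonempty orthonormal set $F_\sigma$ of algebraic vectors in some $H_{n_\sigma}$. Let $P_\sigma$ be the projection onto its span, and put $w(\sigma)=2^{-|\sigma|}/\tau(P_\sigma)$. Kraft's inequality gives
\begin{equation}\label{eq:kraft}
\sum_\sigma w(\sigma)\tau(P_\sigma)\le1 .
\end{equation}

\begin{defn}[\cite{B1}]
For a density matrix $\theta$ on $H_n$,
\[
QK^\epsilon(\theta)=\min\{|\sigma|+\log|F_\sigma| : n_\sigma=n,\ \Tr(\theta P_\sigma)>\epsilon\}.
\]
\end{defn}

So $2^{n-QK^\epsilon(\theta)}$ is the largest value of $w(\sigma)$ among these programs. One can pass effectively between a special projection and an algebraic orthonormal basis of its range. Hence, with $P$ ranging over the special projections on $H_n$,
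\begin{equation}\label{eq:proj}
QK^\epsilon(\theta)=^+n+\min\{K(n,P)+\log\tau(P):\Tr(\theta P)>\epsilon\}.
\end{equation}

\begin{lem}\label{lem:lower}
Let $\theta$ be a density matrix on $H_n$ and let $0\le\delta<\epsilon$. If $\Tr(\theta P)\le\delta+2^z\tau(P)$ for all projections $P$ on $H_n$, then
\[
QK^\epsilon(\theta)\ge^+n+K(n)-z+\log(\epsilon-\delta).
\]
\end{lem}
\begin{proof}
Each $P$ in \eqref{eq:proj} has $\tau(P)>(\epsilon-\delta)2^{-z}$ and $K(n,P)\ge^+K(n)$.
\end{proof}

The next definition combines Levin's continuous semimeasures (see \cite{DH}) with the semi-density matrices of G\'acs \cite{Gacs01}.

\begin{defn}
A \emph{semi-state} is a sequence $\eta=(\eta_n)_n$ of positive semidefinite operators $\eta_n$ on $H_n$ such that $\eta_0\le1$ and $PT(\eta_{n+1})\le\eta_n$ for all $n$. It is \emph{finite} if its entries are algebraic and almost all $\eta_n$ are $0$. It is \emph{c.e.} if it is the entrywise limit of a computable sequence of finite semi-states $\eta[s]$, given by canonical indices, with $\eta_n[s]\le\eta_n[s+1]$ for all $n$ and $s$.
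\end{defn}

The c.e.\ semi-states can be listed effectively as $\eta^0,\eta^1,\dots$. To obtain $\eta^e$, start from $0$ and accept the next output of the $e$th machine only if it is a finite semi-state dominating the last accepted one. Then
\[
M=\sum_e2^{-e-1}\eta^e
\]
is a c.e.\ semi-state which dominates each c.e.\ semi-state up to a constant factor. As $(2^{-n}I)_n$ is a c.e.\ semi-state, every $M_n$ is positive definite. We also consider the following operator on $H_n$, where the sum converges by \eqref{eq:kraft}:
\[
W_n=2^{-n}\sum_{\sigma:\ n_\sigma\le n}w(\sigma)P_\sigma .
\]

\begin{defn}
For a density matrix $\theta$ on $H_n$, and with $P$ ranging over the special projections on $H_n$, let
\begin{align*}
QK_\Sigma^\epsilon(\theta)&=\inf\{k\in\mathbb R:\exists P\ [\Tr(\theta P)>\epsilon\text{ and }P\le2^kW_n]\},\\
QM^\epsilon(\theta)&=\inf\{k\in\mathbb R:\exists P\ [\Tr(\theta P)>\epsilon\text{ and }P\le2^kM_n]\}.
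\end{align*}
\end{defn}

If one may only use a single summand of $W_n$, with $n_\sigma=n$, then the first formula gives back $QK^\epsilon(\theta)$.

\begin{lem}\label{lem:compare}
For all density matrices $\theta$, we have $QM^\epsilon(\theta)\le^+QK^\epsilon_\Sigma(\theta)\le QK^\epsilon(\theta)$.
\end{lem}
\begin{proof}
If $n_\sigma=n$ then $P_\sigma\le2^{|\sigma|}|F_\sigma|W_n$, which gives the second inequality. For the first, let $\xi^\sigma_n=2^{-n}P_\sigma/\tau(P_\sigma)$ on $H_n$ for $n\ge n_\sigma$, and define $\xi_n^\sigma$ by partial traces for $n<n_\sigma$. Then $\xi=\sum_\sigma2^{-|\sigma|}\xi^\sigma$ is a c.e.\ semi-state. So there is a $c$ with $W_n\le\xi_n\le2^cM_n$ for all $n$.
\end{proof}

It is shown in \cite{B1} that $QK$ extends $K$ and satisfies a counting condition. The complexity $QM$ stands in the same relation to the a priori complexity $KM$, the negative logarithm of the universal left-c.e.\ continuous semimeasure.

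\begin{lem}
\begin{enumerate}[(a)]
\item For all bitstrings $x$,
\[KM(x)+\log\epsilon\le^+QM^\epsilon(|x\rangle\langle x|)\le^+KM(x).\]
\item An orthonormal set of vectors $v\in H_n$ with $QM^\epsilon(|v\rangle\langle v|)<b$ has at most $2^b/\epsilon$ elements.
\end{enumerate}
\end{lem}
\begin{proof}
If $QM^\epsilon(|v\rangle\langle v|)<b$, then $\langle v|M_n|v\rangle>\epsilon2^{-b}$. This gives (b), since $\Tr(M_n)\le1$. It also gives the first inequality in (a), since $x\mapsto\langle x|M_{|x|}|x\rangle$ is a left-c.e.\ continuous semimeasure. The universal semimeasure defines a diagonal c.e.\ semi-state, so the choice $P=|x\rangle\langle x|$ gives the second inequality.
\end{proof}

Our examples use some standard properties of the busy beaver function, which we prove for completeness. Let $T_n(d)$ be the largest $t\le n$ such that $\U$ halts in exactly $t$ steps on some input of length at most $d$, or $0$ if there is no such $t$. Let $T(d)=\max_nT_n(d)$. The function $T$ is nondecreasing and $\emptyset'$-computable, and $T_n(d)=T(d)$ whenever $n\ge T(d)$.

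\begin{lem}\label{lem:bb}
\begin{enumerate}[(a)]
\item If $n\ge T(d)$, then $K(n)\ge^+d$.
\item $K(\langle T(0),\dots,T(d)\rangle)\le^+d$.
\item For all sufficiently large $j$, $\sum_{|x|\ge T(2j)}2^{-K(x)}\le2^{-j}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $k=K(n)$. From a shortest description of $n$ and a number $j$, compute the least $y$ which $\U$ does not output within $n$ steps on any input of length at most $k+j$. Then $K(y)\le^+k+K(j)$. If $k+j\le d$, then also $K(y)>k+j$, and so $j\le^+K(j)$. Fix $j$ so large that this last inequality fails. Then $k>d-j$.

(b) We may assume that $\U$ halts on some input of length at most $d$. Let $\pi$ be such an input with running time $T(d)$. By (a), $|\pi|\ge^+K(T(d))\ge^+d$. So $\pi$ and a bounded number of extra bits determine $d$ and $T(d)$, and therefore the whole list.

(c) Choose $i<2^j$ with $i2^{-j}<\sum_x2^{-K(x)}\le(i+1)2^{-j}$. From $i$ and $j$ we can find an $N$ such that $\sum_{|x|<N}2^{-K(x)}>i2^{-j}$. The remaining terms have sum less than $2^{-j}$. Since $K(N)\le^+j+2\log j$, part (a) gives $N<T(2j)$ for large $j$.
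\end{proof}

\section{Quantum algorithmic randomness}
\label{sec:rand}

The following definitions come from \cite{NSch}; we use the terminology of \cite{B1}.

\begin{defn}
A \emph{state} is a sequence $\rho=(\rho_n)_n$ of density matrices $\rho_n$ on $H_n$ with $PT(\rho_{n+1})=\rho_n$. For an operator $A$ on $H_n$, put $\rho(A)=\Tr(\rho_nA)$.
\end{defn}

A state is \emph{pure} if it is not a proper convex combination of two different states. It is \emph{diagonal} if every $\rho_n$ is diagonal in the standard basis. Diagonal states correspond to probability measures on Cantor space, by $\mu(x)=\langle x|\rho_{|x|}|x\rangle$. We say that an oracle \emph{computes} $\rho$ if it computes the entries of $\rho_n$ to any given precision, uniformly in $n$.

\begin{defn}
A \emph{q-$\Sigma^0_1$ set} is a computable sequence $G=(p_n)_n$ of special projections $p_n$ on $H_n$ with $p_n\le p_{n+1}$. Put $\rho(G)=\sup_n\rho(p_n)$ and $\tau(G)=\sup_n\tau(p_n)$. A \emph{quantum Martin-L\"of test} (q-MLT) is a uniformly computable sequence $(G^m)_m$ of q-$\Sigma^0_1$ sets with $\tau(G^m)\le2^{-m}$. A state $\rho$ is \emph{q-MLR} if $\inf_m\rho(G^m)=0$ for every q-MLT.
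\end{defn}

\begin{defn}
A \emph{strong Solovay test} is a computable sequence $(S^m)_m$ of special projections with $\sum_m\tau(S^m)<\infty$. A state $\rho$ is \emph{weak Solovay random} if $\lim_m\rho(S^m)=0$ for every such test.
\end{defn}

We quote two results.

\begin{thm}[{\cite[Theorem 4.1]{B1}}]\label{thm:B}
A state is weak Solovay random if and only if it satisfies \textup{(Ch)}.
\end{thm}

\begin{thm}[{\cite[Section 3, Theorem 3.2]{B2}, with \cite[Fact 2.4]{NSt}}]\label{thm:diag}
The diagonal state given by a measure $\mu$ is q-MLR if and only if $\mu$-almost every bitstring is Martin-L\"of random.
\end{thm}

By an \emph{effect} we mean an operator $0\le A\le I$ on some $H_n$ with algebraic entries. For an effect $A$ and any projection $p$,
\begin{equation}\label{eq:split}
A\le2pAp+2p^\perp Ap^\perp\le2p+2p^\perp Ap^\perp .
\end{equation}
The first inequality holds because the difference of its sides is $(p-p^\perp)A(p-p^\perp)$.

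The next lemma adapts the greedy construction, and the use of \eqref{eq:split}, from Bhojraj's proof that quantum Solovay randomness equals q-MLR \cite[Lemma 2.10 and Theorem 2.11]{B2}. There the test is computed from a known dominating operator. Here the operator $B$ occurs only in the verification, so it may depend on the finite subset in an arbitrary way. Theorem \ref{thm:char} needs this freedom.

\begin{lem}\label{lem:cover}
Let $(\mathcal A_m)_m$ be uniformly c.e.\ sets of effects. Suppose that for every $m$ and every finite $\mathcal F\subseteq\mathcal A_m$ there is an operator $B\ge0$ on some $H_N$ such that $\tau(B)\le4^{-m}$ and $A\le B$ for all $A\in\mathcal F$. Then for every q-MLR state $\rho$ and every $\epsilon$, there is an $m$ such that $\rho(A)\le\epsilon$ for all $A\in\mathcal A_m$.
\end{lem}
\begin{proof}
We build $G^m=(p_s)_s$ uniformly in $m$. Let $\delta=2^{-m}$. By delaying the enumeration and inserting zero operators, list $\mathcal A_m$ in a computable sequence $A_1,A_2,\dots$ in which $A_s$ acts on $H_s$. Put $p_0=0$. Given $p_{s-1}$, let $e_s$ be the spectral projection of $p_{s-1}^\perp A_sp_{s-1}^\perp$ for the eigenvalues greater than $\delta$. It is orthogonal to $p_{s-1}$, so $p_s=p_{s-1}+e_s$ is a special projection on $H_s$. By the choice of $e_s$,
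\[
\delta\tau(e_s)\le\tau(e_sA_s)\qquad\text{and}\qquad p_s^\perp A_sp_s^\perp\le\delta I .
\]
Given $s$, choose $B$ for $A_1,\dots,A_s$. Then
\[
\delta\tau(p_s)\le\sum_{r\le s}\tau(e_rA_r)\le\sum_{r\le s}\tau(e_rB)=\tau(p_sB)\le\tau(B)\le\delta^2 .
\]
So $(G^m)_m$ is a q-MLT. By \eqref{eq:split}, $A_s\le2p_s+2\delta I$. Hence
\[
\rho(A)\le2\rho(G^m)+2^{1-m}\qquad\text{for all }A\in\mathcal A_m.
\]
Every tail of a q-MLT is again a q-MLT. So if $\rho$ is q-MLR, there is an $m$ with both $2^{1-m}\le\epsilon/2$ and $\rho(G^m)\le\epsilon/4$.
\end{proof}

We also need Cuculescu's maximal inequality \cite{Cuc}. We repeat his argument in our setting.

\begin{lem}\label{lem:cuc}
Let $\eta$ be a semi-state and $Y_n=2^n\eta_n$. For all $\lambda>0$ and $N\in\N$ there is a projection $q$ on $H_N$ such that $\tau(q^\perp)\le1/\lambda$ and $qY_nq\le\lambda I$ for all $n\le N$.
\end{lem}
\begin{proof}
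Put $q_{-1}=I$. Let $f_n\le q_{n-1}$ be the spectral projection of $q_{n-1}Y_nq_{n-1}$ for the eigenvalues greater than $\lambda$, and let $q_n=q_{n-1}-f_n$. Then $q_n$ acts on $H_n$ and $q_nY_nq_n\le\lambda I$. From $PT(\eta_{n+1})\le\eta_n$ we get $\tau(q_nY_{n+1})\le\tau(q_nY_n)$. Therefore
\[
\tau(q_{n-1}Y_n)=\tau(q_nY_n)+\tau(f_nY_n)\ge\tau(q_nY_{n+1})+\lambda\tau(f_n).
\]
Summing over $n\le N$ gives $\lambda\tau(q_N^\perp)\le\tau(Y_0)\le1$. Since $q_N\le q_n$ for $n\le N$, the projection $q=q_N$ is as required.
\end{proof}

\section{Relating the complexities to randomness}
\label{sec:main}

\subsection{A Levin--Schnorr type result for all states}

Levin \cite{Levin} proved that $X$ is Martin-L\"of random if and only if $n-KM(X\uh n)$ is bounded above. The following theorem extends this to arbitrary states.

\begin{thm}\label{thm:char}
For every state $\rho$, the following are equivalent.
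\begin{enumerate}
\item $\rho$ is q-MLR.
\item $\forall\epsilon\,\exists c\,\forall n\ \ QM^\epsilon(\rho_n)\ge n-c$.
\item $\forall\epsilon\,\exists c\,\forall n\ \ QK_\Sigma^\epsilon(\rho_n)\ge n-c$.
\item $\forall\epsilon\,\exists c\,\exists^\infty n\ \ QK_\Sigma^\epsilon(\rho_n)\ge n-c$.
\end{enumerate}
\end{thm}
\begin{proof}
$(1)\Rightarrow(2)$: Let $\mathcal A_m$ consist of the special projections $P$, on any $H_n$, such that $P\le2^{n-4m-4}M_n[s]$ for some $s$. These sets are uniformly c.e.

Given a finite $\mathcal F\subseteq\mathcal A_m$, choose $N$ so that its members act on at most $N$ qubits. Apply Lemma \ref{lem:cuc} to $M$ with $\lambda=2^{2m+2}$. For $P\in\mathcal F$ we get $qPq\le2^{-4m-4}\lambda I=2^{-2m-2}I$. By \eqref{eq:split} with $p=q^\perp$,
\[
P\le B:=2q^\perp+2^{-2m-1}I,\qquad\text{and}\qquad\tau(B)\le2/\lambda+2^{-2m-1}=4^{-m}.
\]
So Lemma \ref{lem:cover} applies. Given $\epsilon$, fix $m$ such that $\rho(P)\le\epsilon$ for all $P\in\mathcal A_m$.

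As $M_n$ is positive definite, $M_n\le2M_n[s]$ for large $s$. Hence every special projection $P$ on $H_n$ with $P\le2^{n-4m-5}M_n$ belongs to $\mathcal A_m$. It follows that $QM^\epsilon(\rho_n)\ge n-4m-5$ for all $n$.

$(2)\Rightarrow(3)$ holds by Lemma \ref{lem:compare}, and $(3)\Rightarrow(4)$ is immediate.

$(4)\Rightarrow(1)$: Suppose that $G^m=(p^m_s)_s$ is a q-MLT with $\rho(G^m)>\epsilon$ for all $m$. Let $e^m_s=p^{2m}_s-p^{2m}_{s-1}$, where $p^{2m}_{-1}=0$. These are special projections, and
\[
\sum_{m,s}2^{m-1}\tau(e^m_s)\le\sum_m2^{m-1}2^{-2m}=1 .
\]
For each nonzero $e^m_s$, request a description of length $\lceil-\log\tau(e^m_s)\rceil-m+1$ for an algebraic orthonormal basis of its range in $H_s$. The Kraft--Chaitin theorem gives a constant $c$ and, for each such pair $(m,s)$, a program $\sigma$ with $n_\sigma=s$, $P_\sigma=e^m_s$ and $w(\sigma)\ge2^{m-c}$. For fixed $m$ these programs are distinct. So
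\[
2^nW_n\ge2^{m-c}\sum_{s\le n}e^m_s=2^{m-c}p^{2m}_n .
\]
For all large $n$ we have $\rho(p_n^{2m})>\epsilon$, and then $QK^\epsilon_\Sigma(\rho_n)\le n-m+c$. As $m$ was arbitrary, $QK^\epsilon_\Sigma(\rho_n)-n\to-\infty$, and (4) fails.
\end{proof}

\subsection{Chaitin and Levin--Schnorr type results for \texorpdfstring{$QK$}{QK}}

We return to $QK$. The initial segments of a q-MLR state satisfy a stronger bound than the one provided by Theorem \ref{thm:B}.

\begin{thm}\label{thm:ae}
For every state, \textup{(ML)} $\Rightarrow$ \textup{(AE)} $\Rightarrow$ \textup{(Ch)} $\Rightarrow$ \textup{(LS)}.
\end{thm}
\begin{proof}
Only the first implication needs an argument. For a nonempty finite set $S$ of programs, let
\[
w(S)=\sum_{\sigma\in S}w(\sigma),\qquad A_S=\frac1{w(S)}\sum_{\sigma\in S}w(\sigma)P_\sigma .
\]
Each $A_S$ is an effect. The sets $\mathcal A_m=\{A_S:w(S)\ge4^m\}$ are uniformly c.e. Given finitely many sets $S$ with $w(S)\ge4^m$, let $S'$ be their union. Then $B=4^{-m}\sum_{\sigma\in S'}w(\sigma)P_\sigma$ dominates each of the $A_S$, and $\tau(B)\le4^{-m}$ by \eqref{eq:kraft}.

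If (AE) fails at $\epsilon$, then the programs $\sigma$ with $\rho(P_\sigma)>\epsilon$ have $\sum w(\sigma)=\infty$. So every $\mathcal A_m$ contains an $A_S$ with $\rho(A_S)>\epsilon$. By Lemma \ref{lem:cover}, $\rho$ is not q-MLR.
\end{proof}

\begin{thm}\label{thm:degree}
If $\rho$ is computable from an oracle $Z\not\ge_T\emptyset'$, then \textup{(ML)}, \textup{(AE)}, \textup{(Ch)}, \textup{(LS)} and weak Solovay randomness are equivalent for $\rho$.
\end{thm}
\begin{proof}
Suppose that $Z$ computes $\rho$, and that $\rho$ satisfies (LS) but not (ML). By Theorems \ref{thm:B} and \ref{thm:ae}, it suffices to show that $Z\ge_T\emptyset'$.

Fix a q-MLT $G^m=(p^m_n)_n$ and a rational $\epsilon$ with $\rho(G^m)>\epsilon$ for all $m$. By searching, $Z$ computes a function $g$ with $\rho(p^m_{g(m)})>\epsilon$. Using $P=p^m_n$ in \eqref{eq:proj}, we get
\begin{equation}\label{eq:fail}
QK^\epsilon(\rho_n)\le^+n+K(n,m)-m\qquad\text{whenever }n\ge g(m).
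\end{equation}
By (LS), there is thus a $c$ such that $K(n,m)\ge m-c$ whenever $n\ge g(m)$.

If $m\ge1$ enters $\emptyset'$ at stage $n$, then $K(n,m)\le^+K(m)\le^+2\log m$. For large $m$ this forces $n<g(m)$. So, with finitely many exceptions, $m\in\emptyset'$ if and only if $m$ is enumerated before stage $g(m)$.
\end{proof}

\begin{remark}\label{rem:high}
In \cite[Theorem 4.3]{B1} the corresponding hypothesis is worded as ``$\rho$ does not compute $\emptyset''$''. The proof there applies Martin's domination theorem, so what it uses is that the \emph{jump} of $\rho$ does not compute $\emptyset''$, i.e.\ that $\rho$ is not high. It has to be read in this way, since the counterexamples below are $\emptyset'$-computable. Every oracle above $\emptyset'$ is high, but not conversely, so the hypothesis of Theorem \ref{thm:degree} is strictly weaker.
\end{remark}

\subsection{Separating the conditions}

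We now answer problems (1) and (2). The idea is to correlate pairs of qubits which are so far apart that the complexity of the length $n$ pays for all the correlations visible in $\rho_n$. A related device, inserting zeros at sparse $\emptyset'$-computable positions, is used in \cite[Theorem 4.2]{NSt}.

\begin{thm}\label{thm:sep}
\begin{enumerate}[(a)]
\item Some $\emptyset'$-computable state satisfies \textup{(LS)} but is not weak Solovay random.
\item Some $\emptyset'$-computable state is weak Solovay random but fails \textup{(AE)}, and so is not q-MLR.
\end{enumerate}
In each part there is a diagonal example, and there is a pure example.
\end{thm}
\begin{proof}
For the diagonal examples let $r=1$ and $\Pi=|00\rangle\langle00|+|11\rangle\langle11|$. For the pure examples let $r=2$ and let $\Pi$ be the projection onto $(|00\rangle+|11\rangle)/\sqrt2$. In both cases $\tau(\Pi)=2^{-r}$, and the one-qubit marginals of $\Pi/\Tr(\Pi)$ are $I/2$.

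Let $0=d_0<d_1<\cdots$ be a computable sequence, to be chosen at the end. For $i\ge1$ put $b_i=T(d_i)+2i$. Since $b_{i+1}\ge b_i+2$, infinitely many positions are not of this form; list them as $a_1<a_2<\cdots$. Exactly $b_i-(i-1)>i$ of them lie below $b_i$. So $a_i<b_i$, and $a_1,\dots,a_j$ can be computed from $b_1,\dots,b_j$.

Let $\rho$ be the tensor product of copies of $\Pi/\Tr(\Pi)$, one on each pair of positions $(a_i,b_i)$. It is $\emptyset'$-computable. Let $Q_j$ be the product of the copies of $\Pi$ on the first $j$ pairs, with $Q_0=I$. Then $\tau(Q_j)=2^{-rj}$ and $\rho(Q_j)=1$.

If $r=1$, then $\rho$ is diagonal. If $r=2$, then $\rho$ is pure. Indeed, a state occurring in a proper convex decomposition of $\rho$ takes the value $1$ on each $Q_j$. As $Q_j$ has rank one on the qubits of the first $j$ pairs, that state agrees with $\rho$ on those qubits. The pairs cover $\N$, so it equals $\rho$.

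Given $n$, let $j$ be the number of $i$ with $b_i<n$. Then $\rho_n=2^{rj-n}Q_j$. Also $K(n)\ge^+d_j$: this is trivial if $j=0$, and otherwise follows from $n>T(d_j)$ and Lemma \ref{lem:bb}(a). Lemma \ref{lem:lower}, with $\delta=0$ and $z=rj$, gives
\begin{equation}\label{eq:low}
QK^\epsilon(\rho_n)-n\ge^+d_j-rj+\log\epsilon .
\end{equation}
Now let $j\ge1$ and $n=b_j+1$. The list $\langle T(0),\dots,T(d_j)\rangle$ determines $j$, $n$ and $Q_j$. By Lemma \ref{lem:bb}(b) and \eqref{eq:proj},
\begin{equation}\label{eq:up}
QK^\epsilon(\rho_n)-n\le^+d_j-rj\qquad\text{for }n=b_j+1 .
\end{equation}

For (a), take $d_j=rj$. Then \eqref{eq:low} gives (LS), and \eqref{eq:up} shows that (Ch) fails. For (b), take $d_j=rj+\lfloor\log j\rfloor$ for $j\ge1$. Then \eqref{eq:low} gives (Ch). By \eqref{eq:up}, the sum in (AE) is at least a positive multiple of $\sum_j1/j$. Theorems \ref{thm:B} and \ref{thm:ae} complete the proof.
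\end{proof}

\begin{remark}
The measure of the diagonal example in (b) passes all strong Solovay tests. By Theorem \ref{thm:diag} it gives positive mass to the non-random bitstrings, so it fails the universal Martin-L\"of test, which is a Solovay test. This proves the conjecture of Nies and Stephan.
\end{remark}

\subsection{\texorpdfstring{$QK$}{QK} does not determine quantum Martin-L\"of randomness}

One might still hope that (AE), or some finer condition on $QK$, characterizes q-MLR. The next theorem rules this out for all conditions which ignore additive constants.

\begin{thm}\label{thm:twin}
There are $\emptyset'$-computable diagonal states $\rho^0$ and $\rho^1$ with the following properties.
\begin{enumerate}[(a)]
\item $\rho^0$ is q-MLR. The measure of $\rho^1$ is concentrated on bitstrings which are not Martin-L\"of random, so $\rho^1$ is not q-MLR.
\item There is a $c$ such that $|QK^\epsilon(\rho^0_n)-QK^\epsilon(\rho^1_n)|\le c$ for all $n$ and all $\epsilon\in(0,1)$.
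\item For each $n$, $\rho^0_n$ and $\rho^1_n$ have the same eigenvalues, with multiplicities. There is a computable sequence of permutation matrices $V_n$ such that $V_n\rho^0_nV_n^*-\rho^1_n\to0$ in trace norm.
\end{enumerate}
\end{thm}

The construction rests on a familiar fact from probability. Of a sequence of events with probabilities about $1/s$, almost surely only finitely many occur if they are nested, and infinitely many occur if they are independent. We let the $s$th event decide whether a block of zeros comes early, where it causes compression, or late, where it does not.

\subsubsection*{The construction}
It has as parameters lengths $\ell_s\ge1$ and gaps $g_s\ge0$, for $s\ge1$. Let $D_s=\ell_1+\dots+\ell_s$, $D_0=0$, and $k_s=\lfloor\log s\rfloor+1$. Note that $k_s\le s$, $k_s\to\infty$ and $\sum_s2^{-k_s}=\infty$.

Lay out intervals $C_1<L_1<R_1<C_2<L_2<R_2<\cdots$ in $\N$, starting at $0$, with $|C_s|=k_s$ and $|L_s|=|R_s|=\ell_s$. Leave $g_s$ unused positions between $L_s$ and $R_s$, and no other gaps. Define
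\begin{align*}
E^0_s&=\{X:X(\min C_i)=0\text{ for }1\le i\le k_s\},\\
E^1_s&=\{X:X\text{ vanishes on }C_s\}.
\end{align*}
Both events depend only on the bits in $C_1\cup\dots\cup C_s$.

Let $\nu$ be the measure under which the bits in $\bigcup_sR_s$ are $0$ and all other bits are independent and fair. For $u\in\{0,1\}$, obtain $\Phi^u(X)$ from $X$ by exchanging the contents of $L_s$ and $R_s$ for each $s$ with $X\in E^u_s$. Let $\mu^u$ be the image of $\nu$ under $\Phi^u$, and let $\rho^u$ be the corresponding diagonal state. The bits in the $C_s$ are not moved, so $\mu^u(E^u_s)=\nu(E^u_s)=2^{-k_s}$. The events $E^1_s$ are independent, so by the second Borel--Cantelli lemma,
\begin{equation}\label{eq:io}
\mu^1\text{-almost every }X\text{ vanishes on infinitely many }L_s .
\end{equation}

The \emph{level} of $n$ is the number of $i$ with $\min L_i<n$. At level $0$, both $\rho^u_n$ equal $2^{-n}I$. Suppose that $n$ has level $s\ge1$, and put
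\[
\alpha=|L_s\cap[0,n)|,\qquad\beta=|R_s\cap[0,n)|\le\alpha .
\]
For $i\le s$, say that a string $x$ of length $n$ is \emph{$u$-correct at $i$} if either $x\in E^u_i$ and $x$ vanishes on $L_i\cap[0,n)$, or $x\notin E^u_i$ and $x$ vanishes on $R_i\cap[0,n)$. Then $\mu^u(x)=0$ unless $x$ is $u$-correct at all $i\le s$, in which case
\begin{equation}\label{eq:mass}
\mu^u(x)=\begin{cases}2^{-n+D_{s-1}+\alpha}&\text{if }x\in E^u_s,\\ 2^{-n+D_{s-1}+\beta}&\text{if }x\notin E^u_s.\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:twin}]
Take $\ell_s=8^s$ and $g_s=T(4D_s)$. Both states are $\emptyset'$-computable. Note that $\ell_s\ge7D_{s-1}$ and $\ell_s\ge k_s$.

Let $C_i[n]$, $L_i[n]$, $R_i[n]$ and $E^u_i[n]$ be the intervals and events obtained by using $T_n$ in place of $T$. They are computable from $i$ and $n$. We record three facts about a length $n$ of level $s$.
\begin{enumerate}[(F1)]
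\item \emph{The matrices $\rho^0_n$ and $\rho^1_n$ have the same eigenvalues, with multiplicities.} The two values in \eqref{eq:mass} do not depend on $u$. Neither do the total masses $2^{-k_s}$ and $1-2^{-k_s}$ of the two cases.
\item \emph{If $x$ vanishes on $(C_i\cup L_i)\cap[0,n)$ for all $i\le s$, then $\mu^u(x)$ is the largest eigenvalue of $\rho^u_n$.} Such an $x$ lies in $E^u_i$ and is $u$-correct at $i$ for all $i\le s$.
\item \emph{We have $C_i[n]=C_i$ and $L_i[n]=L_i$ for $i\le s$, and $R_i[n]=R_i$ whenever $R_i$ meets $[0,n)$.} If $R_i$ meets $[0,n)$, as it does for all $i<s$, then $n>T(4D_i)$, and so $T_n(4D_i)=g_i$.
\end{enumerate}
All three are trivial at level $0$. By (F3) and \eqref{eq:mass}, $\rho^u_n$ can be computed from $n$, $s$, $u$ and one more bit, which tells whether $\beta>0$.

\medskip
(a) Let $z(n)$ be the number of positions below $n$ in $\bigcup_sR_s$, so that $\nu(x)\le2^{z(|x|)-|x|}$. If $z(n)>0$ and $s$ is largest with $\min R_s<n$, then $z(n)\le D_s$ and $n\ge T(4D_s)$. Hence
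\[
\int\sum_n2^{n-K(X\uh n)}\,d\nu\le\sum_x2^{z(|x|)-K(x)}\le1+\sum_{s\ge1}2^{D_s}\sum_{|x|\ge T(4D_s)}2^{-K(x)} .
\]
By Lemma \ref{lem:bb}(c), the inner sum is at most $2^{-2D_s}$ for large $s$. So the integral is finite. By the classical Levin--Schnorr theorem, $\nu$-almost every $X$ is Martin-L\"of random.

Almost every $X$ also has $X(\min C_i)=1$ for some $i$, and so lies in only finitely many $E^0_s$. Then $\Phi^0(X)$ differs from $X$ in finitely many places and is Martin-L\"of random too. By Theorem \ref{thm:diag}, $\rho^0$ is q-MLR.

Next suppose that $X$ vanishes on $L_s$, and let $n=\max L_s+1$. The list $\langle T(0),\dots,T(4D_{s-1})\rangle$ determines $s$ and $L_s$. A description of this list, followed by the first $n-\ell_s$ bits of $X$, is therefore a prefix-free description of $X\uh n$. By Lemma \ref{lem:bb}(b),
\[
K(X\uh n)\le^+4D_{s-1}+n-\ell_s\le n-3D_{s-1}.
\]
So by \eqref{eq:io}, $\mu^1$-almost no $X$ is Martin-L\"of random.

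\medskip
(b) Let $\{u,v\}=\{0,1\}$ and let $P\ne0$ be a special projection on $H_n$. By \eqref{eq:proj}, it is enough to compute, from $n$, $P$ and a bounded number of advice bits, a special projection $P'$ on $H_n$ with
\[
\tau(P')\le\tau(P)\qquad\text{and}\qquad\rho^v(P')\ge\rho^u(P).
\]
We take $P'$ diagonal and specify it as a set of strings of length $n$. Compute the least $t\ge0$ with $\tau(P)\ge2^{-D_t}$. Let $s$ be the level of $n$. The algorithm is not given $s$, but the advice tells it $v$ and which of the following cases holds.

\emph{Case 1: $t<s$.} Let $P'$ consist of the strings which are $v$-correct at all $i\le t$. By (F3), this set can be computed from $n$ and $t$. We have $\tau(P')=2^{-D_t}\le\tau(P)$ and $\rho^v(P')=1$.

\emph{Case 2: $s\le t\le s+1$.} One advice bit gives $s$, and another allows us to compute $\rho^v_n$. Let $P'$ consist of the $\rank(P)$ strings of largest $\mu^v$-measure, with ties broken lexicographically. By Ky Fan's maximum principle \cite{Fan}, $\Tr(\rho^u_nP)$ is at most the sum of the $\rank(P)$ largest eigenvalues of $\rho^u_n$. By (F1), this sum is $\rho^v(P')$.

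\emph{Case 3: $t\ge s+2$.} Let $S$ be the set of strings which vanish on $(C_i[n]\cup L_i[n])\cap[0,n)$ for all $i\le t-2$. This fixes at most $2D_{t-2}\le D_{t-1}$ bits. By the minimality of $t$,
\[
|S|\ge2^{n-D_{t-1}}>\rank(P).
\]
Let $P'$ consist of the first $\rank(P)$ strings of $S$. Since $s\le t-2$, facts (F3) and (F2) show that each of them has $\mu^v$-measure $\|\rho^v_n\|$, the largest eigenvalue. By (F1), $\rho^v(P')=\rank(P)\|\rho^u_n\|\ge\rho^u(P)$.

\medskip
(c) The first statement is (F1). Define a permutation $V_n$ of the strings of length $n$ as follows. For each $i$ with $R_i[n]\subseteq[0,n)$, exchange the contents of $L_i[n]$ and $R_i[n]$ if the string lies in exactly one of $E^0_i[n]$ and $E^1_i[n]$. This is an involution, computable from $n$.

Let $n$ have level $s\ge1$. Write $V_n=V'V''$, where $V'$ performs the exchanges with $i\le s$ and $V''$ those with $i>s$. By \eqref{eq:mass}, $\mu^0(x)$ depends only on the bits of $x$ in $\bigcup_{i\le s}(C_i\cup L_i\cup R_i)$. By (F3), $V''$ moves none of these bits. So $V''$ leaves $\rho^0_n$ invariant. Again by (F3),
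\[
V'\big(\Phi^0(X)\uh n\big)=\Phi^1(X)\uh n\qquad\text{for all }X\notin E^0_s\cup E^1_s .
\]
The excluded set has $\nu$-measure at most $2^{1-k_s}$. Hence $V_n\rho^0_nV_n^*-\rho^1_n$ has trace norm at most $2^{2-k_s}$, which tends to $0$ as $n\to\infty$.
\end{proof}

Part (c) shows that the obstruction is not special to $QK$. No condition on initial segments can define q-MLR if it is unaffected both by computable changes of basis in the spaces $H_n$ and by errors tending to $0$ in trace norm. The operators $W_n$ and $M_n$ of Theorem \ref{thm:char}, by contrast, depend on how the spaces $H_n$ for different $n$ are related.

\begin{cor}
Take any two of the conditions \textup{(ML)}, \textup{(AE)}, \textup{(Ch)}, \textup{(LS)}, and any oracle $Z$. The two conditions agree on all $Z$-computable states if and only if $Z\not\ge_T\emptyset'$.
\end{cor}
\begin{proof}
One direction is Theorem \ref{thm:degree}. For the other, $\rho^0$ satisfies (AE) by Theorem \ref{thm:ae}. So by Theorem \ref{thm:twin}, $\rho^1$ satisfies (AE) but not (ML). Together with Theorem \ref{thm:sep}, this shows that all three implications in Theorem \ref{thm:ae} are strict on $\emptyset'$-computable states.
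\end{proof}

\subsection{Lower bounds on \texorpdfstring{$QK$}{QK} which imply randomness}

Every state satisfies $QK^\epsilon(\rho_n)\le^+n+K(n)$ (take $P=I$ in \eqref{eq:proj}). A lower bound forces q-MLR only when it comes within a constant of this maximum infinitely often. The easy direction of the next theorem is analogous to \cite[Theorem 3.6]{NSt}.

\begin{thm}\label{thm:threshold}
For any function $f:\N\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item Every state $\rho$ such that $\forall\epsilon\,\exists c\,\forall n\ QK^\epsilon(\rho_n)\ge f(n)-c$ is q-MLR.
\item $\liminf_n\big(n+K(n)-f(n)\big)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $h(n)=n+K(n)-f(n)$.

$(2)\Rightarrow(1)$: Suppose that $\rho$ is not q-MLR. The derivation of \eqref{eq:fail} used only this assumption, so \eqref{eq:fail} holds for some $\epsilon$ and some function $g$. Since $K(n,m)\le^+K(n)+2\log m$, we get $n+K(n)-QK^\epsilon(\rho_n)\to\infty$. If $\rho$ also satisfies the bound in (1), then $h(n)\to\infty$, contrary to (2).

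$(1)\Rightarrow(2)$: Suppose that $h(n)\to\infty$. In the construction above, choose recursively $\ell_s=3\min L_s$, and then $g_s$ so large that $h(n)\ge D_s$ for all $n>\min R_s$. By \eqref{eq:io}, $\mu^1$-almost every $X$ has infinitely many initial segments in which at least three quarters of the bits are $0$. Such an $X$ is not Martin-L\"of random, so $\rho^1$ is not q-MLR.

Let $n$ have level $s\ge2$. Then $n>\min R_{s-1}$, and if $\beta>0$ then also $n>\min R_s$. In either case $D_{s-1}+\beta\le h(n)$. By \eqref{eq:mass}, every projection $P$ on $H_n$ satisfies
\[
\rho^1(P)\le\mu^1(E^1_s)+2^{h(n)}\tau(P)=2^{-k_s}+2^{h(n)}\tau(P).
\]
Given $\epsilon$, we have $2^{-k_s}\le\epsilon/2$ for almost all $n$. For these $n$, Lemma \ref{lem:lower} gives $QK^\epsilon(\rho^1_n)\ge^+f(n)+\log(\epsilon/2)$. The finitely many other $n$ are absorbed into $c$. So $\rho^1$ refutes (1).
\end{proof}

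\section{Conclusion}

Quantum Martin-L\"of randomness has a Levin--Schnorr characterization for all states, in terms of either $QK_\Sigma$ or $QM$. It is not determined by the values of $QK$ up to an additive constant. The three classical forms of incompressibility, when stated for $QK$, give three different notions, all weaker than q-MLR. The halting problem is exactly the computational power needed to produce states which tell these notions apart.

Our state which satisfies (AE) without being q-MLR is mixed, and we have not constructed a pure one. The pure states of Theorem \ref{thm:sep} are entangled across long distances. We do not know whether the four conditions agree on arbitrary tensor products of pure one-qubit states. By \cite[Theorem 4.3]{B1} and Theorem \ref{thm:ae}, they do when the factors are chosen from a computable sequence of algebraic orthonormal bases.

\end{document}
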